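# Optimal Time Complexity of Federated Proximal Methods under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anyszka et al. (2024) showed that FedExProx, with $S$ of $n$ clients per round, converges in $O(\kappa_{\gamma,S}\log\frac1\varepsilon)$ rounds. Here $\kappa_{\gamma,S}$ is a condition number of the averaged Moreau envelope with parameter $\gamma$. We replace this guarantee by the optimal one. If a round of communication takes $\eta$ seconds and a local gradient takes $\tau$ seconds, the minimax time complexity is

$$\Theta\Big(\inf_{\gamma>0}\big(\eta+\tau\sqrt{1+\gamma L_{\max}}\big)\min\Big\{\kappa_{\gamma,S},\sqrt{\tfrac nS\,\kappa_{\gamma,S}}\Big\}\log\tfrac1\varepsilon\Big).$$

The upper and lower bounds differ only by an absolute constant. The upper bound covers smooth convex losses with quadratic growth and counts every local gradient. The lower bound holds on quadratics, against all randomized algorithms, and for every prescribed bound on the curve $\gamma\mapsto\kappa_{\gamma,S}$ that stays above an absolute constant. One consequence is that the fewest rounds and the fewest local gradients cannot in general be attained together.

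## 1 Introduction

In federated learning, a server and $n\ge2$ clients solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only client $i$ has access to $f_i$. Local computation can save communication, but it also takes time. We ask for the smallest total time under two standing assumptions.

**Assumption 1.1.** Each $f_i$ is convex and has a Lipschitz gradient, with smallest constant $L_i$. We write $L_{\max}:=\max_iL_i>0$.

**Assumption 1.2 (interpolation).** The set $\mathcal X_*$ of common minimizers of $f_1,\dots,f_n$ is nonempty.

The starting point $x_0$ satisfies $\operatorname{dist}(x_0,\mathcal X_*)\le R$. We call $\bar x$ an *$\varepsilon$-solution* if $\mathbb E\operatorname{dist}^2(\bar x,\mathcal X_*)\le\varepsilon$. This implies $\mathbb Ef(\bar x)-\min f\le L_{\max}\varepsilon/2$. By *nice sampling* we mean that each round uses a fresh uniformly random set of $S$ clients.

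### 1.1 Related Work

**FedExProx.** The method of Li et al. (2024) is minibatch SGD on the average of Moreau envelopes,

$$M^\gamma:=\frac1n\sum_{i=1}^nM_i^\gamma,\qquad M_i^\gamma(x):=\min_z\Big\{f_i(z)+\frac1{2\gamma}\|z-x\|^2\Big\}.$$

Let $L_\gamma$ be the smoothness constant of $M^\gamma$. Let $\mu_\gamma$ be the largest $\mu\geq0$ such that $M^\gamma-\min M^\gamma\ge\frac\mu2\operatorname{dist}^2(\cdot,\mathcal X_*)$. For quadratics, $\mu_\gamma$ is the smallest nonzero eigenvalue of $\nabla^2M^\gamma$. In general it is at least the Polyak–Łojasiewicz (PŁ) constant of $M^\gamma$ (Karimi et al., 2016). Put

$$\omega:=\frac{n-S}{S(n-1)},\quad\bar L_\gamma:=\frac{L_{\max}}{1+\gamma L_{\max}},\quad L_{\gamma,S}:=\omega\bar L_\gamma+(1-\omega)L_\gamma,\quad\kappa_{\gamma,S}:=\frac{L_{\gamma,S}}{\mu_\gamma}.$$

Anyszka et al. (2024, Theorems 4.1, 5.1, 7.2 and 7.5) prove that $O(\kappa_{\gamma,S}\log\frac1\varepsilon)$ rounds suffice for quadratic and PŁ problems. Their time complexity is

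$$\widetilde O\big((\eta+\tau(1+\gamma L_{\max}))\,\kappa_{\gamma,S}\big).\tag{2}$$

They note that an accelerated local solver replaces $1+\gamma L_{\max}$ by its square root. They give no lower bound for general algorithms.

**Acceleration.** Given exact proximal steps, one can apply known accelerated methods to $M^\gamma$, such as those of Allen-Zhu (2017) or Woodworth & Srebro (2021). A square root in the number of rounds is therefore not new by itself. Hanzely et al. (2020) accelerate proximal methods for personalized learning, and Novoselov et al. (2026) accelerate on Moreau envelopes under interpolation. Both lose logarithmic factors in local work.

**Inexact proximal steps.** Li & Richtárik (2024) analyze inexact FedExProx without acceleration. Devolder et al. (2014) treat approximate proximal steps as an inexact oracle and show that oracle errors accumulate under acceleration. Relative error criteria remove logarithmic overheads in other proximal schemes (Monteiro & Svaiter, 2013; Carmon et al., 2022; Jiang et al., 2024). We use the same principle.

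**Lower bounds.** Classical results bound rounds (Arjevani & Shamir, 2015) or oracle calls (Woodworth & Srebro, 2016) through ordinary smoothness and strong convexity constants. The closest work is Novoselov et al. (2026). They find sublinear minimax rates under interpolation, up to logarithms, for workers that sample from a common distribution. These results do not constrain the Moreau condition numbers of heterogeneous clients.

## 2 Contributions

Throughout, let

$$\rho(K):=\min\big\{K,\sqrt{nK/S}\big\}.$$

**1.** We give a method that needs $O(\rho(\kappa_{\gamma,S})\log\frac{R^2}\varepsilon)$ rounds and $O(\sqrt{1+\gamma L_{\max}})$ gradients per participant per round (Theorem 4.1). It covers both the quadratic and the PŁ settings. It uses nice sampling only and has no hidden logarithms.

**2.** We prove a matching lower bound for every $n\ge2$, $S$, $\eta$ and $\tau$ (Theorem 5.1). The hard problem obeys prescribed bounds on $\kappa_{\gamma,S}$ for all $\gamma$ at once. Thus no way of combining different values of $\gamma$, and no non-proximal method, improves on the best single $\gamma$ by more than a constant in the worst case.

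**3.** We show that the known round bound of FedExProx is optimal exactly when $\kappa_{\gamma,S}=O(n/S)$ (Remark 5.3). We also exhibit an unavoidable trade-off between rounds and gradients (Example 5.4).

## 3 Time Complexity Model

An algorithm runs in rounds. In each round, at most $S$ clients take part. Each makes sequential queries to its oracle $x\mapsto(f_i(x),\nabla f_i(x))$. If the busiest participant makes $H$ queries, the round lasts $\eta+\tau H$ seconds, where $\eta\ge0$ and $\tau>0$. The algorithm is told $L_{\max}$ and all the numbers $L_\gamma$ and $\mu_\gamma$.

A lower bound at a single $\gamma$ would say little, because the hard problem might be easy for another $\gamma$. We therefore constrain the whole curve.

**Definition 3.1.** A *profile* is any function $\mathcal K:(0,\infty)\to[264,\infty]$ that is finite somewhere. For $L>0$, the class $\mathcal F(L,\mathcal K)$ consists of all problems (1), in any dimension, that satisfy Assumptions 1.1 and 1.2, have $L_{\max}\le L$, and have $\kappa_{\gamma,S}\le\mathcal K(\gamma)$ for every $\gamma>0$. Set

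$$T_*:=\inf_{\gamma>0}\big(\eta+\tau\sqrt{1+\gamma L}\big)\,\rho(\mathcal K(\gamma)).\tag{3}$$

For example, a given problem has the profile $\mathcal K(\gamma)=\max\{264,\kappa_{\gamma,S}\}$.

## 4 A Faster Method

Fix $\gamma>0$ and a finite $K\ge\kappa_{\gamma,S}$. Define

$$H:=\big\lceil16\sqrt{\gamma L_{\max}}\big\rceil,\quad p:=\frac S{10n+S},\quad\Lambda:=50L_{\gamma,S},\quad N_1:=\big\lceil24\min\{K,1/p\}\big\rceil.$$

Let $N_2:=\lceil21\sqrt{K/p}\rceil$ if $K>1/p$, and $N_2:=0$ otherwise.

Client $i$ estimates $\nabla M_i^\gamma(y)$ from a guess $h$ by accelerated dual averaging (Nesterov, 2005; Tseng, 2008).

> **Algorithm 1: $\mathrm{Local}_i(y,h)$.** Let $\beta_t=\frac t{2L_{\max}}$, $B_t=\frac{t(t+1)}{4L_{\max}}$, $u_0=v_0=y-\gamma h$ and $G_0=0$. For $t=1,\dots,H$, compute
> $$s_t=\frac{B_{t-1}v_{t-1}+\beta_tu_{t-1}}{B_t},\qquad G_t=G_{t-1}+\beta_t\nabla f_i(s_t),$$
> $$u_t=y-\gamma\,\frac{\gamma h+G_t}{\gamma+B_t},\qquad v_t=\frac{B_{t-1}v_{t-1}+\beta_tu_t}{B_t}.$$
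> Return $G_H/B_H$.

The server repeats the following epoch, starting each one from the previous output.

> **Algorithm 2: one epoch from $x^0$.**
>
> *Phase 1.* For $k=0,\dots,N_1-1$, draw a nice sample $\mathcal S$ and set
> $$x^{k+1}=x^k-\frac1{5L_{\gamma,S}}\cdot\frac1S\sum_{i\in\mathcal S}\mathrm{Local}_i(x^k,0).$$
> Then set $x=z=\frac1{N_1}\sum_{k<N_1}x^k$ and $h_1=\dots=h_n=0$.
>
> *Phase 2.* For $k=1,\dots,N_2$, with $\theta=2/(pk+4)$:
> 1. Set $y=(1-\theta)x+\theta z$ and draw a nice sample $\mathcal S$.
> 2. Each $i\in\mathcal S$ computes $g_i=\mathrm{Local}_i(y,h_i)$ and sends $g_i-h_i$.
> 3. Set $\hat g=\frac1n\sum_{i=1}^nh_i+\frac1S\sum_{i\in\mathcal S}(g_i-h_i)$.
> 4. Update $z\leftarrow z-\hat g/(\Lambda\theta)$, and $h_i\leftarrow g_i$ for $i\in\mathcal S$.
> 5. Independently, with probability $p$, update $x\leftarrow y-\hat g/\Lambda$.
>
> Return $x$.

Phase 1 is an inexact FedExProx. Phase 2 combines the SAGA estimator (Defazio et al., 2014) with a randomly refreshed momentum anchor, as in loopless Katyusha (Kovalev et al., 2020) and ANITA (Z. Li, 2021).

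The server stores only the mean of the $h_i$. A client resets $h_i$ when it is first contacted in a new epoch. Each participant receives one vector and sends one vector per round.

**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold, and let $0<\varepsilon<R^2$. For every $\gamma>0$ and every finite $K\ge\kappa_{\gamma,S}$, the method finds an $\varepsilon$-solution within*

$$153\,\rho(K)\,\big\lceil\log_2(R^2/\varepsilon)\big\rceil$$

*rounds. Each round lasts at most $\eta+17\tau\sqrt{1+\gamma L_{\max}}$ seconds.*

**Remark 4.2.** For $S=n$, the number of rounds is $O(\sqrt{L_\gamma/\mu_\gamma}\log\frac{R^2}\varepsilon)$. Cauchy–Schwarz gives $(\eta+\tau\sqrt c)^2\le(\eta+\tau)(\eta+\tau c)$. So, in units of $\eta+\tau$ and up to a constant, our coefficient of $\log\frac{R^2}\varepsilon$ is at most the square root of the expression in (2).

### 4.1 Why is there no extra logarithm?

Algorithm 1 returns the slope of an affine function that lies below $M_i^\gamma$ everywhere. The gap at $y$ is bounded by a small multiple of $\|g_i-h_i\|^2$. The same quantity bounds the variance of the SAGA estimator. The mechanism that cancels the sampling variance therefore also cancels the error of the local solver, and constant relative accuracy is enough.

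## 5 No Method Is Faster

For the lower bound, the algorithm may be randomized, query arbitrary points, and send messages of any size. It may also choose the participants and their numbers of queries adaptively.

**Theorem 5.1.** *Fix $n\ge2$, $S\in\{1,\dots,n\}$, $L,R,T>0$ and a profile $\mathcal K$. Consider any algorithm that always stops within $T$ seconds. There is a quadratic problem in $\mathcal F(L,\mathcal K)$, with a unique solution $x_*$ and $\|x_0-x_*\|=R$, on which its output satisfies*

$$\mathbb E\|\bar x-x_*\|^2\ge\frac{R^2}2\exp\Big(-6336\,\frac T{T_*}\Big).$$

**Corollary 5.2.** *For $0<\varepsilon\le R^2/4$, the minimax time needed to find an $\varepsilon$-solution on $\mathcal F(L,\mathcal K)$ is*

$$\Theta\big(T_*\log(R^2/\varepsilon)\big),$$

*with absolute constants. The same holds for the subclass of quadratic problems.*

*Proof.* For the upper bound, apply Theorem 4.1 with $K=\mathcal K(\gamma)$, where $\gamma$ attains (3) within a factor of two. For the lower bound, Theorem 5.1 gives $T\ge\frac{T_*}{6336}\ln\frac{R^2}{2\varepsilon}$. ∎

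**Remark 5.3.** Let $\mathcal K$ equal $K$ at one $\gamma$ and $\infty$ elsewhere, and let $\tau/\eta\to0$. The optimal number of rounds is then $\Theta(\rho(K)\log\frac{R^2}\varepsilon)$. The bound of Anyszka et al. (2024) is therefore optimal for $K\le n/S$. For larger $K$, it is too large by a factor of order $\sqrt{KS/n}$.

In some distributed settings, gradient sliding minimizes communication and computation simultaneously (Kovalev et al., 2022). Here that is impossible.

**Example 5.4.** Let $S=n$, $a\ge17$ and

$$\mathcal K(\gamma)=\max\Big\{264,\ \min\Big\{a^2,\frac{a^4}{1+\gamma L}\Big\}\Big\}.$$

With $\gamma=a^4/L$, Theorem 4.1 needs $O(\log\frac{R^2}\varepsilon)$ rounds. With $\gamma=1/L$, it needs $O(a\log\frac{R^2}\varepsilon)$ parallel gradient steps in total. For $\eta=a\tau$, a method with both guarantees would take $O(a\tau\log\frac{R^2}\varepsilon)$ seconds. However, $T_*\ge\min\{\eta a,\tau a^2\}=a^2\tau$.

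### 5.1 Why does one problem cover every $\gamma$?

We index the coordinates by points of the unit circle. Each local Hessian is a rational function of that point and has two parts.

- The first part is a projection. It controls the condition number for small $\gamma$. Applying it twice achieves nothing new, so it adds one pole to the error each time a client participates.
- The second part is a scalar Poisson kernel. It controls the condition number for large $\gamma$. It adds one pole per gradient query.

A Blaschke product cancels these poles without changing the norm of the error. Evaluating at the center of the disc then bounds the error from below, in the spirit of the classical Bernstein–Walsh inequality. The two kinds of poles are placed at distances from the circle proportional to $\eta+\tau$ and $\tau$, so the bound depends only on elapsed time.

## 6 Conclusion

The curve $\gamma\mapsto\kappa_{\gamma,S}$, together with $L_{\max}$, determines the minimax time of federated optimization under interpolation.

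The result has some limits. The constants are not optimized, and the hard problems are high-dimensional. Unlike FedExProx, our method needs an upper bound on $\kappa_{\gamma,S}$ and one stored vector per client. Optimality is relative to the profile, so finer information can help on smaller classes. For example, minibatch bounds can treat $L_\gamma$ and $\bar L_\gamma$ separately.

# Appendix

## A Background

**Fact A.1** (Beck, 2017, Theorems 6.55 and 6.60; Li et al., 2024, Lemmas 4 and 5). Each $M_i^\gamma$ is convex and $\bar L_\gamma$-smooth, and has the same minimizers and minimum as $f_i$. If $f_i$ is quadratic with Hessian $A$, then $M_i^\gamma$ has Hessian $\varphi_\gamma(A)$, where $\varphi_\gamma(t):=t/(1+\gamma t)$.

In particular, $\mu_\gamma\le L_\gamma\le L_{\gamma,S}$ and $\omega\bar L_\gamma\le L_{\gamma,S}$. Also $\gamma\le1/\bar L_\gamma$ and $\omega\le1/S$.

**Fact A.2** (Anyszka et al., 2024, Appendix A.2). For vectors $a_1,\dots,a_n$ with mean $\bar a$, and a nice sample $\mathcal S$,

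$$\mathbb E\Big\|\frac1S\sum_{i\in\mathcal S}a_i\Big\|^2=\frac\omega n\sum_{i=1}^n\|a_i\|^2+(1-\omega)\|\bar a\|^2.$$

Hence the variance of the sample mean is at most $\frac\omega n\sum_i\|a_i\|^2$.

**Lemma A.3.** *If $D\ge0$ is $C$-smooth, then for all $x,y$,*

$$\|\nabla D(y)\|^2\le2CD(y)\qquad\text{and}\qquad D(x)\le2D(y)+C\|x-y\|^2.$$

*Proof.* The first bound follows from $0\le D(y-\nabla D(y)/C)\le D(y)-\|\nabla D(y)\|^2/(2C)$. It gives $\langle\nabla D(y),x-y\rangle\le D(y)+\frac C2\|x-y\|^2$. Inserting this into the smoothness inequality gives the second bound. ∎

## B Proofs for Section 4

The method uses only gradients, so we may assume $\min f_i=0$. Write $M_i=M_i^\gamma$ and $M=M^\gamma$. These functions are nonnegative and vanish on $\mathcal X_*$.

### B.1 The Local Solver

**Lemma B.1.** *Let $g=\mathrm{Local}_i(y,h)$. There is an affine function $\ell_i\le M_i$ with slope $g$ such that*

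$$M_i(y)-\ell_i(y)\le\frac\gamma{128}\|g-h\|^2.$$

*Proof.* Let $l_t$ be the tangent plane of $f_i$ at $s_t$, and let $c(u)=\frac1{2\gamma}\|u-y\|^2$. The point $u_t$ minimizes the 1-strongly convex function

$$\Psi_t(u)=\tfrac12\|u-u_0\|^2+\sum_{j\le t}\beta_j(l_j+c)(u).$$

We claim that $B_t(f_i+c)(v_t)\le\Psi_t(u_t)$. This is trivial for $t=0$. For $t\ge1$, induction gives

$$\begin{aligned}\Psi_t(u_t)&\ge B_{t-1}(f_i+c)(v_{t-1})+\tfrac12\|u_t-u_{t-1}\|^2+\beta_t(l_t+c)(u_t)\\&\ge B_t(l_t+c)(v_t)+\frac{B_t^2}{2\beta_t^2}\|v_t-s_t\|^2\ \ge\ B_t(f_i+c)(v_t).\end{aligned}$$

The second step uses $f_i\ge l_t$, convexity of $c$, and $v_t-s_t=\frac{\beta_t}{B_t}(u_t-u_{t-1})$. The third uses $B_t/\beta_t^2\ge L_{\max}$.

The affine function $l=B_H^{-1}\sum_t\beta_tl_t$ has slope $g$ and lies below $f_i$. Its Moreau envelope $\ell_i=l-\frac\gamma2\|g\|^2$ therefore lies below $M_i$. Moreover,

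$$M_i(y)\le(f_i+c)(v_H)\le\frac{\Psi_H(y-\gamma g)}{B_H}=\ell_i(y)+\frac{\gamma^2}{2B_H}\|g-h\|^2.$$

Finally, $B_H\ge H^2/(4L_{\max})\ge64\gamma$. ∎

To analyze one round, condition on the past and define $g_i=\mathrm{Local}_i(y,h_i)$ for all clients, sampled or not. Set

$$\bar g=\frac1n\sum_ig_i,\qquad\ell=\frac1n\sum_i\ell_i,\qquad D=M-\ell\ge0.$$

For a family $a=(a_i)_i$, write $|a|^2=\frac1{2\bar L_\gamma n}\sum_i\|a_i\|^2$. Let $\nabla(x)$ denote the family $(\nabla M_i(x))_i$. Lemma A.3, applied to $M_i$ and $M_i-\ell_i$, and Lemma B.1 give, for every $x$,

$$|\nabla(x)|^2\le M(x),\qquad|\nabla(x)-g|^2\le D(x),\qquad D(y)\le\tfrac1{64}|g-h|^2.\tag{4}$$

The function $D$ is $L_\gamma$-smooth, and $\ell(x_*)\le0$ for every $x_*\in\mathcal X_*$.

### B.2 Phase 1

**Lemma B.2.** *For every $x_*\in\mathcal X_*$, the average $\tilde x$ produced by Phase 1 satisfies*

$$\mathbb EM(\tilde x)\le\frac{6L_{\gamma,S}}{N_1}\|x^0-x_*\|^2,\qquad\mathbb E\|\tilde x-x_*\|^2\le\|x^0-x_*\|^2.$$

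*Proof.* Take $y=x^k$ and $h=0$. By (4), $|g|^2\le2(M+D)(y)$ and $D(y)\le\frac1{32}(M+D)(y)$. Thus $D(y)\le M(y)/31$.

Since $\bar g=\nabla M(y)-\nabla D(y)$, Lemma A.3 gives $\|\bar g\|^2\le4L_\gamma(M+D)(y)$. By Fact A.2,

$$\mathbb E\Big\|\frac1S\sum_{i\in\mathcal S}g_i\Big\|^2\le4L_{\gamma,S}(M+D)(y)\le5L_{\gamma,S}M(y).$$

Also $\langle\bar g,y-x_*\rangle\ge\ell(y)\ge\frac{30}{31}M(y)$. Hence, conditionally on $x^k$,

$$\mathbb E\|x^{k+1}-x_*\|^2\le\|x^k-x_*\|^2-\Big(\frac{12}{31}-\frac15\Big)\frac{M(x^k)}{L_{\gamma,S}}\le\|x^k-x_*\|^2-\frac{M(x^k)}{6L_{\gamma,S}}.$$

Both claims follow by summing over $k$ and using convexity. ∎

### B.3 Phase 2

Define $\Phi=M(x)+\frac1{40}|\nabla(x)-h|^2$. A superscript $+$ marks values after one round.

**Lemma B.3.** *Let $0<\theta\le\frac12$ and $x_*\in\mathcal X_*$. Conditionally on the past,*

$$\mathbb E\Phi^+\le(1-p\theta)\Phi+p\,\Xi,\qquad\Xi:=\frac{\Lambda\theta^2}2\big(\|z-x_*\|^2-\mathbb E\|z^+-x_*\|^2\big).$$

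*Proof.* Put $\Delta=|\nabla(x)-h|^2$, $\delta=|g-h|^2$ and $\sigma^2=\mathbb E\|\hat g\|^2$. We have $\mathbb E\hat g=\bar g$. By (4) and Fact A.2,

$$\delta\le2(D(x)+\Delta),\qquad\sigma^2-\|\bar g\|^2\le2L_{\gamma,S}\,\delta.\tag{5}$$

We condition on the coin in step 5, which is independent of $\mathcal S$.

*Case 1: $x$ is kept.* Each $h_i$ becomes $g_i$ with probability $S/n$. By (4),

$$\mathbb E[\Phi^+\mid\text{kept}]\le M(x)+\frac\Delta{40}+\frac S{40n}\big(D(x)-\Delta\big).\tag{6}$$

*Case 2: $x$ is replaced* by $u=y-\hat g/\Lambda=(1-\theta)x+\theta z^+$. Since $|g-h^+|^2\le\delta$, (4) gives $|\nabla(u)-h^+|^2\le2D(u)+2\delta$. Writing $M(u)=\ell(u)+D(u)$, we obtain

$$\Phi^+\le(1-\theta)\big(M(x)-D(x)\big)+\theta\ell(z^+)+\tfrac{21}{20}D(u)+\tfrac1{20}\delta.\tag{7}$$

Expanding the square in $\Xi$ shows that

$$\Xi=\theta\langle\bar g,z-x_*\rangle-\frac{\sigma^2}{2\Lambda}\ge\theta\ell(z)-\frac{\sigma^2}{2\Lambda}.$$

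Together with (5), this yields

$$\mathbb E\,\theta\ell(z^+)=\theta\ell(z)-\frac{\|\bar g\|^2}\Lambda\le\Xi-\frac{\sigma^2}{2\Lambda}+\frac\delta{25}.$$

Lemma A.3 and (4) give

$$\mathbb ED(u)\le2D(y)+\frac{L_\gamma\sigma^2}{\Lambda^2}\le\frac\delta{32}+\frac{\sigma^2}{50\Lambda}.$$

Insert both bounds into (7). The coefficient of $\sigma^2$ is negative. The coefficient of $\delta$ is $\frac1{25}+\frac{21}{640}+\frac1{20}<\frac18$. Using (5) and $\theta\le\frac12$,

$$\mathbb E[\Phi^+\mid\text{replaced}]\le(1-\theta)M(x)+\Xi-\tfrac14\big(D(x)-\Delta\big).\tag{8}$$

Average (6) and (8) with weights $1-p$ and $p$. The terms in $D(x)-\Delta$ cancel, because $(1-p)\frac S{40n}=\frac p4$. What remains is $(1-p\theta)M(x)+(1-p)\frac\Delta{40}+p\,\Xi$, which proves the claim. ∎

### B.4 Proof of Theorem 4.1

Consider an epoch started at $x^0$. Let $x_*$ be the projection of $x^0$ onto $\mathcal X_*$, and let $R_0=\|x^0-x_*\|$. We show that the output $x$ satisfies

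$$\mathbb EM(x)\le\frac{L_{\gamma,S}R_0^2}{4K}.\tag{9}$$

If $K\le1/p$, this is Lemma B.2.

Otherwise, let $t_k=k+4/p$. In round $k$ of Phase 2 we have $p\theta=2/t_k$, and $t_k^2(1-2/t_k)\le t_{k-1}^2$. Multiply Lemma B.3 by $t_k^2$ and sum over $k$:

$$N_2^2\,\mathbb EM(x)\le\frac{16}{p^2}\,\mathbb E\Phi_0+\frac{2\Lambda}p\,\mathbb E\|\tilde x-x_*\|^2.$$

By (4), $\Phi_0\le\frac{41}{40}M(\tilde x)$. By Lemma B.2, $\mathbb EM(\tilde x)\le pL_{\gamma,S}R_0^2/4$ and $\mathbb E\|\tilde x-x_*\|^2\le R_0^2$. The right-hand side is therefore at most $105L_{\gamma,S}R_0^2/p$. Since $N_2^2\ge441K/p$, (9) follows.

By (9) and the definition of $\mu_\gamma$, we have $\mathbb E\operatorname{dist}^2(x,\mathcal X_*)\le R_0^2/2$. So $\lceil\log_2(R^2/\varepsilon)\rceil$ epochs suffice.

Since $K\ge1$ and $11\le1/p\le11n/S$, the length of an epoch is

$$N_1+N_2\le46\min\{K,\sqrt{K/p}\}\le153\,\rho(K).$$

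Finally, $H\le17\sqrt{1+\gamma L_{\max}}$. ∎

## C Proofs for Section 5

By translation, assume $x_0=0$. Consider operators $A_1,A_2,\dots$, a vector $v$, and a sequence of indices $\mathbf i=(i_1,\dots,i_t)$. Let $V(\mathbf i)$ be the real span of the vectors

$$A_{i_{t_l}}\cdots A_{i_{t_1}}v,\qquad l\ge1,\quad t_1<\dots<t_l.$$

The empty sequence gives $\{0\}$. Appending an index $i$ replaces $V$ by $V+A_i(V+\mathbb Rv)$.

### C.1 From Arbitrary Algorithms to Subspaces

Random rotations are a standard way to handle adaptive matrix queries (Braverman et al., 2020; Chewi et al., 2024; Dereziński et al., 2026). We prove a version for several noncommuting matrices.

Let $A_1,\dots,A_n$ be positive semidefinite $k\times k$ matrices, let $v\in\mathbb R^k$, and let $J\ge1$ be an integer. Put $N=3(J+1)k+2$, fix a unit vector $e\in\mathbb R^N$, and identify $\mathbb R^d$ with $\mathbb R^{k\times N}$. For an orthogonal map $U$ of $\mathbb R^d$, define

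$$f_i^U(x)=\tfrac12\big\langle U^\top x-ve^\top,\ A_i(U^\top x-ve^\top)\big\rangle.\tag{10}$$

The point $x_*=U(ve^\top)$ is a common minimizer. The constants $L_{\max}$, $L_\gamma$ and $\mu_\gamma$ are those of the matrices $A_i$, for every $U$.

**Lemma C.1.** *Suppose an algorithm makes at most $J$ adaptive queries to the functions (10). Suppose also that its sequence $\mathbf i$ of queried indices always satisfies $\operatorname{dist}^2(v,V(\mathbf i))\ge\delta$. Then $\mathbb E\|\bar x-x_*\|^2\ge\delta/2$ for some $U$.*

*Proof.* Fix the random seed of the algorithm and draw $U$ from the Haar measure. It suffices to prove the bound in expectation over $U$.

*Revealing $U$.* We maintain subspaces $V\subseteq\mathbb R^k$ and $W\subseteq\mathbb R^N$, both initially zero, and set

$$\mathcal E=V\otimes e+\mathbb R^k\otimes W.$$

At each stage $U|_{\mathcal E}$ has been revealed. Given everything revealed, $U$ is uniform among the orthogonal maps with this restriction. By invariance of the Haar measure, conditional uniformity persists whenever we reveal the image or preimage of a vector determined by the past.

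On a query $(i,x)$, reveal $X=U^\top x$. Let $Z$ be the component of $X$ in $\mathcal E^\perp$. Its norm was already known, and if it is nonzero, its direction is uniform in $\mathcal E^\perp$. Put

$$W^+=W+\operatorname{rowspace}(Z),\qquad V^+=V+A_i(V+\mathbb Rv).$$

The new space $\mathcal E^+$ contains $\mathcal E+\mathbb RZ$. Reveal $U$ on $\mathcal E^+$.

Since $X\in V\otimes e+\mathbb R^k\otimes W^+$, we have $A_i(X-ve^\top)\in\mathcal E^+$. So the revealed data determine both $f_i^U(x)$ and $\nabla f_i^U(x)$, and hence the next action of the algorithm.

Treat the output as one more query that leaves $V$ unchanged. At the end, $V=V(\mathbf i)$ and $U^\top\bar x\in\mathcal E$.

*The remaining error.* Let $\tilde e$ be the projection of $e$ onto $W^\perp$. Then $\mathcal E$ is the orthogonal sum of $V\otimes\tilde e$ and $\mathbb R^k\otimes W$. Therefore

$$\|\bar x-x_*\|^2\ge\operatorname{dist}^2(ve^\top,\mathcal E)=\operatorname{dist}^2(v,V)\,\|\tilde e\|^2\ge\delta\|\tilde e\|^2.$$

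It remains to show that $\mathbb E\|\tilde e\|^2\ge\frac12$ at the end. Consider a step with $Z\ne0$ and $\tilde e\ne0$; other steps leave $\tilde e$ unchanged. Choose an orthonormal basis of $W^\perp$ that begins with $\tilde e/\|\tilde e\|$. In this basis, $Z$ is distributed as a multiple of $[\,\xi\ \ \Gamma\,]$. Here $\xi$ is standard Gaussian in $V^\perp$, and $\Gamma$ is an independent standard Gaussian $k\times N'$ matrix with $N'\ge N-Jk-1$.

The step decreases $\|\tilde e\|^2$ by the squared norm of the projection of $\tilde e$ onto the row space of $Z$. This equals

$$\|\tilde e\|^2\,\xi^\top(\xi\xi^\top+\Gamma\Gamma^\top)^{-1}\xi\ \le\ \xi^\top(\Gamma\Gamma^\top)^{-1}\xi.$$

The inverse Wishart mean is $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(N'-k-1)$. So the expected decrease is at most $\frac k{N'-k-1}\le\frac1{2(J+1)}$. Initially $\|\tilde e\|=1$, and there are at most $J+1$ steps. ∎

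### C.2 A Quadratic Problem on the Circle

Fix an integer $m\ge2$ and numbers $r,q\in[\frac12,1)$. For $a\in\{r,q\}$, let $b_a(z)=\frac{a-z}{1-az}$. This function is analytic on the closed unit disc, has modulus one on the unit circle $\mathbb T$, and satisfies $b_a(0)=a$. Define

$$\Pi(z)=\frac12\begin{pmatrix}1&-b_r(z)\\-1/b_r(z)&1\end{pmatrix},\qquad\lambda(z)=\frac{(1-q)^2z}{(1-qz)(z-q)}.$$

We have $\Pi^2=\Pi$. On $\mathbb T$, the matrix $\Pi$ is Hermitian and $\lambda(z)=(1-q)^2/|1-qz|^2\in(0,1]$.

Let $\zeta_1,\dots,\zeta_m$ be the $m$-th roots of unity, and set

$$A_j(z)=\frac L2\big(\Pi(\zeta_jz)+\lambda(\zeta_jz)I\big),\qquad v=\frac{(r,1)^\top}{\sqrt{1+r^2}}.$$

Then $0\preceq A_j(z)\preceq LI$ on $\mathbb T$. Each $A_j$ is analytic at $0$, and $A_j(0)v=0$.

The $A_j$ act by multiplication on $L^2(\mathbb T;\mathbb C^2)$ with the uniform probability measure. We view this as a real Hilbert space, and $v$ as a constant function.

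**Lemma C.2.** *If a sequence $\mathbf j$ has length $Q$ and is a concatenation of $P$ constant blocks, then $\operatorname{dist}(v,V(\mathbf j))\ge r^Pq^Q$.*

*Proof.* Since $\Pi^2=\Pi$,

$$(\Pi+\lambda I)^h=\lambda^hI+\big((1+\lambda)^h-\lambda^h\big)\Pi.$$

Both $b_r\Pi$ and $b_q\lambda$ are analytic on the closed disc. For a block with index $j$ and length $l$, the function

$$b_r(\zeta_jz)\,b_q(\zeta_jz)^l\,A_j(z)^h$$

is therefore analytic there for every $0\le h\le l$. Let $B$ be the product of the scalar factors $b_r(\zeta_jz)b_q(\zeta_jz)^l$ over all blocks.

Each vector spanning $V(\mathbf j)$ is obtained from $v$ by applying one such power $A_j^h$ per block. So for every $w\in V(\mathbf j)$, the function $B(v-w)$ is analytic on the closed disc. Also $w(0)=0$, because $A_j(0)v=0$ for every $j$. Since $|B|=1$ on $\mathbb T$, the mean value property gives

$$\|v-w\|_{L^2}=\|B(v-w)\|_{L^2}\ge\|B(0)v\|=r^Pq^Q.\qquad∎$$

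**Lemma C.3.** *Let $\psi(s)=\min\{1,s,ms^2\}$, and put*

$$\hat L=\frac L{1+\gamma L},\qquad s_\gamma=\max\big\{1-r,\ (1-q)\sqrt{1+\gamma L}\big\}.$$

*For every $\gamma>0$ and $z\in\mathbb T$,*

$$\frac{\psi(s_\gamma)}{44}\,\hat L\,I\ \preceq\ \frac1m\sum_{j=1}^m\varphi_\gamma(A_j(z))\ \preceq\ \hat L\,I.$$

*Proof.* The upper bound follows from $A_j(z)\preceq LI$. For the lower bound, we treat the two entries of the maximum separately.

*The projection part.* We have $\varphi_\gamma(A_j(z))\succeq A_j(z)/(1+\gamma L)\succeq\frac{\hat L}2\Pi(\zeta_jz)$. The smallest eigenvalue of $\frac1m\sum_j\Pi(\zeta_jz)$ is $\frac12(1-|\beta|)$, where $\beta=\frac1m\sum_jb_r(\zeta_jz)$.

Average the series $b_r(z)=r-(1-r^2)\sum_{l\ge1}r^{l-1}z^l$ over the roots of unity. This gives

$$\beta=\frac{r-r^{m-1}z^m}{1-r^mz^m},\qquad1-|\beta|^2=\frac{(1-r^2)(1-r^{2m-2})}{|1-r^mz^m|^2}\ge(1-r)(1-r^{m-1}).$$

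Moreover,

$$1-r^{m-1}\ge1-\exp(-m(1-r)/2)\ge\tfrac13\min\{1,m(1-r)\}.$$

Hence $\frac12(1-|\beta|)\ge\frac14(1-|\beta|^2)\ge\psi(1-r)/12$. This yields the lower bound $\hat L\,\psi(1-r)/24$.

*The scalar part.* Let $s=(1-q)\sqrt{1+\gamma L}$, and let $\phi_j\in[-\pi,\pi]$ be the argument of $\zeta_jz$. We have $|1-q\zeta_jz|^2\le(1-q)^2+\phi_j^2$. Since $\varphi_\gamma$ is increasing and $\varphi_\gamma(t/2)\ge\varphi_\gamma(t)/2$,

$$\varphi_\gamma(A_j(z))\succeq\tfrac12\varphi_\gamma\big(L\lambda(\zeta_jz)\big)I\succeq\frac{\hat L}2\cdot\frac{s^2}{s^2+\phi_j^2}\,I.$$

The angles are equally spaced, so the $l$-th smallest $|\phi_j|$ is at most $\pi l/m$. Consider the $m$ numbers $s^2/(s^2+\phi_j^2)$, and recall that $1+\pi^2<11$.

- If $s\le1/m$, the largest is at least $m^2s^2/11$.
- If $1/m<s\le1$, at least $\lfloor ms\rfloor\ge ms/2$ of them are at least $1/11$.
- If $s>1$, all of them are at least $1/11$.

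In each case their mean is at least $\psi(s)/22$. This yields the lower bound $\hat L\,\psi(s)/44$. ∎

### C.3 Proof of Theorem 5.1

**Parameters.** Let $G=\min\{S,\lfloor n/2\rfloor\}$, $m=\lfloor n/G\rfloor$ and $J=\lceil ST/\tau\rceil$. Then $G\ge S/3$, $m\ge2$ and $m\ge n/(2S)$. Choose $r$ and $q$ by

$$1-r=\min\Big\{\frac12,\frac{264(\eta+\tau)}{T_*}\Big\},\qquad1-q=\min\Big\{\frac12,\frac{264\,\tau}{T_*}\Big\}.$$

**Finite dimension.** Applying at most $J$ of the operators $A_j$ to $v$ produces finitely many continuous functions on $\mathbb T$, including $v$ itself. Their pointwise real Gram matrix depends continuously on $z\in\mathbb T$. Its mean therefore lies in the convex hull of its compact range. Hence some finitely supported probability measure $\nu$ on $\mathbb T$ reproduces all of their inner products.

The space $\mathcal H=L^2(\nu;\mathbb C^2)$ is a finite-dimensional real Euclidean space on which the $A_j$ are symmetric. Lemma C.2 holds in $\mathcal H$ for sequences of length at most $J$. Lemma C.3 holds there because it is pointwise.

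**The clients.** Form $G$ disjoint groups of $m$ clients, and work in $\mathcal H^G$. The $j$-th client of a group has Hessian $A_j$ on that group's copy of $\mathcal H$, and zero on the other copies. Any remaining clients have zero Hessian. Apply construction (10) to these matrices and the vector

$$\mathbf v=\frac R{\sqrt G}(v,\dots,v).$$

**Membership in the class.** The functions are convex quadratics with a common minimizer of norm $R$, and $L_{\max}\le L$. By Fact A.1 and Lemma C.3, $\nabla^2M^\gamma$ is positive definite, so the minimizer is unique. They also give

$$\mu_\gamma\ge\frac mn\cdot\frac{\psi(s_\gamma)}{44}\hat L,\qquad L_{\gamma,S}\le\frac{\hat L}S+\frac mn\hat L\le\frac{3m}n\hat L.$$

Thus $\kappa_{\gamma,S}\le132/\psi(s_\gamma)$. Fix any $\gamma$ with $K:=\mathcal K(\gamma)<\infty$. It suffices to show that $\psi(s_\gamma)\ge132/K$.

If $r=\frac12$, then $\psi(s_\gamma)\ge\frac12\ge132/K$. Otherwise, neither $1-r$ nor $1-q$ is truncated at $\frac12$. Bounding the maximum by the mean and using (3),

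$$s_\gamma\ge\frac{132\,(\eta+\tau\sqrt{1+\gamma L})}{T_*}\ge\frac{132}{\rho(K)}.$$

It follows that $s_\gamma\ge132/K$ and

$$ms_\gamma^2\ge\frac n{2S}\cdot\frac{132^2S}{nK}\ge\frac{132}K.$$

Since also $1\ge132/K$, the problem lies in $\mathcal F(L,\mathcal K)$ for every $U$.

**The error.** Serialize each round by listing the queries of one participant after another. Call the resulting sequence of indices $\mathbf i$. For group $g$, let $Q_g$ be the number of its queries. Let $P_g$ be the number of pairs (round, client in group $g$) with at least one query.

A round that contains a query lasts at least $\eta+\tau$ seconds and has at most $S$ participants. Therefore

$$\sum_gP_g\le\frac{ST}{\eta+\tau},\qquad\sum_gQ_g\le\frac{ST}\tau,$$

and $\mathbf i$ has length at most $J$.

Products of Hessians from different groups vanish. So $V(\mathbf i)$ lies in the direct sum of the spaces generated by the subsequences of the individual groups. Apply Lemma C.2 to each group, then Jensen's inequality and the bound $\ln t\ge-2(1-t)$ on $[\frac12,1]$:

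$$\begin{aligned}\operatorname{dist}^2(\mathbf v,V(\mathbf i))&\ge\frac{R^2}G\sum_gr^{2P_g}q^{2Q_g}\\&\ge R^2\exp\Big(-\frac4G\sum_g\big[(1-r)P_g+(1-q)Q_g\big]\Big)\\&\ge R^2\exp\Big(-\frac{4S}G\cdot\frac{528\,T}{T_*}\Big)\ \ge\ R^2\exp\Big(-6336\,\frac T{T_*}\Big).\end{aligned}$$

This holds for every sequence that the algorithm can produce. The constants given to the algorithm do not depend on $U$, so Lemma C.1 applies and completes the proof. ∎
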